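# A TWO-THIRDS LAW FOR SOFTMAX-ATTENTION IN-CONTEXT LEARNING WITH RANDOM PROMPTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random prompt sometimes contains no example from the class of its query. Analyses of in-context learning over feature prototypes exclude such prompts or treat them as an error term. We ask what gradient descent learns from them. They reward averaging, so they pull the scores of all wrong classes together. With correlated prototypes, this can reverse the score that a class gives to itself. For one softmax layer with $K<d$ random unit prototypes in dimension $d$, the effect has a sharp threshold at $K/d=2/3$. Below it, gradient descent learns every class from every initialization, for all class frequencies and all prompt lengths of at least two. Above it, open sets of initializations lose classes permanently, although the prototypes are nearly orthogonal and well conditioned. From zero initialization, a class of small frequency $\delta$ is first retrieved correctly and is then unlearned after about $1/\delta$ steps. For $y=K/d$ between $4/7$ and $2/3$, its score recovers on the time scale $\delta^{-4(1-y)/(2-3y)}$. For $y>2/3$ the class is lost for good.

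## 1 INTRODUCTION

A softmax attention layer can solve a regression task in context by finding the examples that resemble its query and copying their labels. Huang et al. (2024) proved that gradient descent learns this rule when the inputs come from orthonormal prototypes. Anonymous (2027) allowed a general Gram matrix. That paper exhibits a trap in which a frequent class destroys a rare one, using two prototypes of very unequal norm. It also proves convergence for equal norms and correlations at most $p_{\min}/(9K)$, where $p_{\min}$ is the smallest query probability. Together, these results suggest that normalized, well-separated prototypes are safe.

Both results fix the class counts of the prompt, so the answer is always present. Random counts are analyzed there under symmetric geometry, with unbalanced prompts controlled by a tail bound. Yet a prompt that lacks the query's class keeps producing a gradient after retrieval has been learned. For a rare class, such prompts are the usual case. This raises two questions.

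**Q1:** What does attention learn from prompts that do not contain the answer?

**Q2:** Can it lose a class in this way when the prototypes have unit norm and are nearly orthogonal?

We obtain three results.

- *Prompts without the answer tie the wrong scores together.* For every geometry, the minimum-norm solution for the frequent classes assigns some self-score to an additional class. Imposing the ties changes that score to exactly its negative.
- *Random prototypes have a sharp threshold at $K=2d/3$.* Below it, every trajectory learns every class. Above it, any prescribed set of more than $(2/3+\varepsilon)d$ classes can suppress all the others. Random prototypes have correlations of order $K^{-1/2}$, far outside the earlier budget of order $K^{-2}$.
- *A rare class is learned and then unlearned.* From zero initialization, it is retrieved correctly before its own examples have any effect. Training on those examples then makes it avoid itself. The exponent of its recovery time diverges at the same threshold.

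## 2 Problem Setup

**Attention with random prompts.** We use the model of Anonymous (2027). There are $K=n+1$ classes $0,\dots,n$, with prototypes $V=(v_0,\dots,v_n)$ and Gram matrix $G=V^\top V\succ0$. The query class has law $p$. The $N\ge2$ context classes are i.i.d. with law $w$, independently of the query, and both laws have full support. A key–query matrix $Q$ gives class scores $S=V^\top QV$. If class $j$ occurs $N_j$ times, a class-$k$ query gives it attention

$$\pi^{(k)}_j=\frac{N_je^{S_{jk}}}{\sum_lN_le^{S_{lk}}}.$$

The prediction is the attention-weighted label. For a task prior that is exchangeable over the prototypes, with its contrast normalized to one, the squared loss is

$$\mathcal L(S)=\frac12\sum_kp_k\,\mathbb E\|\pi^{(k)}-e_k\|_2^2.$$

Write $H=\nabla_S\mathcal L$. Gradient descent on $Q$ becomes

$$S_{t+1}=S_t-\eta\,GH_tG,\qquad 0<\eta\le\frac1{6\|G\|_{\rm op}^2}.\tag{1}$$

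The loss is $6\|G\|_{\rm op}^2$-smooth in $Q$, and

$$A_k:=-H_{kk}=p_k\,\mathbb E\big[\pi^{(k)}_k\|\pi^{(k)}-e_k\|_2^2\big]\ge0.\tag{2}$$

These facts are Lemmas 1–4 and Proposition 1 of Anonymous (2027), averaged over the counts.

Class $k$ is *learned* if $S_{kk}-S_{jk}\to+\infty$ for all $j\ne k$. It is *lost* if all these gaps tend to $-\infty$. Losing a class is always an optimization failure, since $G\succ0$ allows $S_{kk}$ to be raised with every other score unchanged.

**The training metric.** Attention ignores a constant added to a column of $S$, so we identify matrices that differ by such shifts. Put

$$\Gamma=G^{-1},\qquad B=\Gamma-\frac{\Gamma\mathbf 1\mathbf 1^\top\Gamma}{\mathbf 1^\top\Gamma\mathbf 1},\qquad Y(X)=BX\Gamma,\qquad\langle X,X'\rangle_*=\langle Y(X),X'\rangle_F.$$

Then $\|X\|_*$ is the least Frobenius norm of a matrix $Q$ that produces $X$ up to shifts. The columns of $H$ sum to zero, so $Y(GHG)=H$. Thus (1) is ordinary gradient descent in this metric.

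To speak of individual entries, we fix the shifts. In column $k$, choose an index $j(k)$ attaining a median of the scores $S_{jk}$ with $j\ge1$ and $j\ne k$, and normalize $S_{j(k)k}=0$.

**Random prototypes.** In both theorems the $v_k$ are independent and uniform on the unit sphere of $\mathbb R^d$, and $K/d\to y\in(0,1)$. We write

$$\kappa=\frac1{1-y},\qquad r=\frac y{1-y}.$$

Thus $r>2$ exactly when $y>2/3$. "With high probability" refers to the draw of $V$ as $d\to\infty$.

## 3 What Prompts Without the Answer Teach

When class $k$ is absent, its query incurs loss $\frac12(1+\|\pi^{(k)}\|_2^2)$, which favors evenly spread attention. The first lemma records the forces that result.

**Lemma 1 (Forces on the scores).** *Suppose $w_j\ge c_0$ for $j\ge1$. The following hold with constants depending only on $K,N,c_0$.*

*(a) For every $m$, $\;-\langle H,S-mI\rangle_F\le O(\|H\|_F+e^{-2m})$.*

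*(b) If $j\ne k$ and $|S_{jk}|>K\log(2N)$, then $\|H\|_F=\Omega(p_kw_je^{-|S_{jk}|})$.*

*(c) $A_k=\Omega\big(p_kw_k\min\{e^{S_{kk}},e^{-2S_{kk}}\}\big)$.*

*(d) $|H_{jk}|=O(p_kw_j)$ for all $j,k$, and $A_k=O\big(p_kw_k\exp(S_{kk}-\min_{j\ne k}S_{jk})\big)$.*

Appendix C contains the proof. Part (b) has no analogue when every prompt contains every class, because the gradient then vanishes as the diagonal grows. Here a small gradient forces each wrong score to be either close to the median or very far from it.

Since $G$ couples the scores, tying the wrong ones also moves the diagonal. Define

$$\beta=\frac{Be_0}{B_{00}},\qquad\beta'=\frac{\Gamma e_0}{\Gamma_{00}},\qquad r_V=\beta^\top\beta'-1.$$

**Proposition 1 (Exact sign reversal).** *Let $G\succ0$. Among matrices whose block on the classes $1,\dots,n$ is the identity, $\|\cdot\|_*$ is minimized by*

$$R^+=(I-e_0\beta^\top)(I-\beta'e_0^\top).$$

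*Among the diagonal ones, it is minimized by $R^-=I-(1+r_V)e_0e_0^\top$. Their self-scores for class $0$ are $R^+_{00}=r_V$ and $R^-_{00}=-r_V$.*

This is also proved in Appendix C, and it suggests where the threshold lies. A learned class feels a force $e^{-2S_{kk}}$, so its score grows like $\frac12\log t$. Along $R^-$, the force restoring class $0$ is then of order $t^{-r_V/2}$, which is summable when $r_V>2$.

For two classes, $r_V=G_{01}/G_{11}$, and Anonymous (2027, Appendix H.5) observed the boundary $2$ numerically. Two unit vectors cannot reach this boundary. Many small correlations can, since $r_V\to r$ for random prototypes.

## 4 The Two-Thirds Threshold

**Theorem 1 (Sharp threshold for traps).** *With high probability, the following hold simultaneously for all $N\ge2$, all laws $p,w$, and all step sizes in (1).*

*(a) If $y<2/3$, then $S_t/\log t\to I/2$ from every initialization. In particular, every class is learned.*

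*(b) Let $y>2/3$, and let $J$ be a nonempty set of classes, chosen before $V$, with $(K-|J|)/d\to x>2/3$. From a nonempty open set of initializations, every class in $J$ is lost and every other class is learned. Moreover, $S_t/\log t\to R/2$, where $R$ is diagonal with entries $1$ outside $J$ and $-x/(1-x)+o(1)$ on $J$.*

The proof is in Appendix D. Part (a) must exclude many more states than $R^-$. Any set of classes could be lost, and any set of wrong scores could remain untied. We show that in all such states the distance from $\frac12(\log t)I$ grows more slowly than $\log t$.

The limit in (a) is not the max-margin solution. A matrix $Q$ producing the scores $I$ has squared norm at least $\|I\|_*^2=(\kappa^3+o(1))K$. The orthogonal projector onto the span of the prototypes attains margin $1-o(1)$ with squared norm $K$.

## 5 Learning and Unlearning a Rare Class

We now show that training from zero reaches these traps. Let queries and contexts have the same law,

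$$p=w=\Big(\delta,\frac{1-\delta}n,\dots,\frac{1-\delta}n\Big),\qquad Q_0=0.\tag{3}$$

Let $g_t=(S_t)_{00}$. With our normalization, this is the score that the rare query gives its own class minus the median score that it gives the others. Set

$$\theta=\frac4{2-r}=\frac{4(1-y)}{2-3y}\quad\text{if }y<\tfrac23,\qquad\theta=\infty\quad\text{otherwise}.$$

**Theorem 2 (Stages of a rare class).** *Fix $\tau,\varepsilon>0$. With high probability, for every $\eta$ in (1), all $N\ge N_0(V,\eta)$, and all sufficiently small $\delta$ (depending on $V,\eta,N$), training on (3) behaves as follows. Statements (a)–(c) hold for all but an $\varepsilon$ fraction of the steps $t\in[\delta^{-\tau},2\delta^{-\tau}]$.*

*(a)* Early success. *If $\tau<1$, then $\big|(S_{00}-S_{j0})/\log t-r/2\big|\le\varepsilon$ for every $j\ge1$.*

*(b)* Self-avoidance. *If $1<\tau<\theta$, then $|g_t/\log t+r/2|\le\varepsilon$. For $1/2\le y<4/7$ we require in addition that $\tau<2$.*

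*(c)* Recovery. *If $\tau>\theta$, then $g_t/\log t\ge\frac12-\frac1\tau-\varepsilon$.*

*(d)* Permanent loss. *If $y>2/3$, then $S_t/\log t\to R^-/2$ as $t\to\infty$. Class $0$ is lost and all other classes are learned.*

Appendix E gives the proof. Until time $1/\delta$, training effectively sees only the frequent classes and follows $R^+$, which already retrieves the rare class. Training examples that contain the rare class once, as the query or in the context, have probability of order $\delta$. They impose the ties and move the scores to $R^-$. Only examples that contain it in both roles teach it to match itself, and these have probability of order $\delta^2$. Their accumulated force is about $\delta^2t^{1-r/2}$, which reaches one at $t=\delta^{-\theta}$ if $r<2$ and stays small if $r>2$.

## 6 Related Work

The closest work is Anonymous (2027), from which we take the model and the identities of Section 2. The competition between the rates $e^{-2S_{kk}}$ and $e^{S_{kk}}$ already appears in its two-class trap. Huang et al. (2024) treat imbalanced orthonormal features, all of which are learned. Deng et al. (2026) compute the scores that a model trained on orthonormal features gives to shifted features, a calculation related to $R^+$, and study fine-tuning on balanced prompts.

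Tarzanagh et al. (2023) show that attention can approach locally optimal max-margin directions. Li et al. (2024) obtain equality constraints between attention scores in next-token prediction. Their ties come from cycles among the labels, and their convergence result is global. Transient in-context learning was reported by Singh et al. (2023), where it gives way to in-weights learning. That route is unavailable here, because each prompt has a fresh task. Palit et al. (2026) explain a collapse and recovery of factual recall through shared key directions and normalization.

Two proof ideas are borrowed. Comparing the iterates with a ray that grows like $\log t$ follows Soudry et al. (2018). Bounding path length by a curve of minimal gradient is due to Kurdyka (1998) and D'Acunto & Kurdyka (2021); see Josz (2023) for length bounds in discrete time.

## 7 Conclusion and Limitations

Prompts that lack the answer shape the long-run limit of training. For random unit prototypes they lead to a threshold at two thirds of the dimension, and they make a rare class worse off once training begins to see it.

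We did not prove Theorem 2(b) for $1/2\le y<4/7$ and $2\le\tau<\theta$, where one inequality in Appendix E narrowly fails. This does not affect the threshold. The results are asymptotic, and $N_0$ and the required smallness of $\delta$ are not explicit. For long prompts, a frequent class is absent with exponentially small probability, so the time scales can be very long. We assume one layer, exchangeable noiseless tasks, population gradients, and $K<d$. We report no experiments.

## A Overview of the Appendix

Appendix B collects facts about random prototypes. Appendix C proves the results of Section 3 and the drift inequality behind both theorems. Appendices D and E prove the theorems.

We use two kinds of constants. The letters $c,C$ denote positive constants independent of $d$, and $o(1)$ tends to zero as $d\to\infty$. Constants inside $O(\cdot)$ and $\Omega(\cdot)$ may depend on $V,N,\eta$, on $c_0$ below, and on the reference matrix and initial bound in use. They never depend on $\delta$ or on time.

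We assume $p_j,w_j\ge c_0$ for $j\ge1$ and $c_0\delta\le p_0,w_0\le\delta$. Theorem 1 is the case $\delta=1$. Throughout,

$$\Lambda=\log(1/\delta),\qquad u_t=\log t,\qquad m_t=u_t/2,\qquad\mu=\frac{\log d}{\sqrt d}.$$

The matrix $I_J$ is the diagonal indicator of $J$, and $\|\cdot\|_1$ is the sum of absolute entries.

## B Random Prototypes

**Lemma 2.** *With high probability, the spectrum of $G$ lies in $[c,C]$ and the following hold.*

*(i) The diagonal entries of $B$ and $\Gamma$ are $\kappa+o(1)$, and those of $B\Gamma$ are $\kappa^3+o(1)$. The off-diagonal entries of all three are at most $C\mu$ in absolute value. Both $(B\Gamma B)_{00}$ and $(\Gamma B\Gamma)_{00}$ are $(1+y)\kappa^5+o(1)$.*

*(ii) There are scalars $a=\kappa^2+o(1)$ and $b=(\kappa^2r+o(1))/K$ such that, for every $J$ and every matrix $T$ with at most $K\log K$ nonzero entries,*

$$\big|\langle Y(I_J)-aI_J-b|J|I,\;T\rangle_F\big|\le C\log d\,\|T\|_F.$$

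*(iii) For $J$ fixed in advance, and for the full set of classes, the entries of $Y(I_J)-aI_J-b|J|I$ are at most $C\mu$ in absolute value.*

*Proof.* Obtain $V$ by normalizing the columns of a matrix $V'$ with i.i.d. $\mathcal N(0,1/d)$ entries, and let $\Gamma'=(V'^\top V')^{-1}$. By the Bai–Yin and Marchenko–Pastur theorems (Bai & Silverstein, 2010), its spectrum lies in $[c,C]$, and $K^{-1}\operatorname{tr}\Gamma'^i$ tends to $\kappa$, $\kappa^3$, $(1+y)\kappa^5$ for $i=1,2,3$.

Condition on this spectrum. The eigenvector matrix may be taken Haar distributed on $SO(K)$. An $L$-Lipschitz function on $SO(K)$ deviates from its mean by more than $x$ with probability at most $2e^{-cKx^2/L^2}$ (Meckes, 2019, Chapter 5). This applies with $L=C\|T\|_F$ to $\langle\Gamma'^i,T\rangle_F$ and to $\langle\Gamma'I_J\Gamma',T\rangle_F$.

Orthogonal invariance gives $\mathbb E\Gamma'^i=(K^{-1}\operatorname{tr}\Gamma'^i)I$. It also gives $\mathbb E[\Gamma'D\Gamma']=aD+b\operatorname{tr}(D)I$ for all symmetric $D$ and some scalars $a,b$. Taking $D=I$ yields $a+bK\to\kappa^3$. Taking $D=e_0e_0^\top$ yields $a+b=\mathbb E(\Gamma'_{00})^2\to\kappa^2$. So $a$ and $b$ are as stated.

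A union bound over entries now proves (i) and (iii) with $\Gamma'$ in place of both $B$ and $\Gamma$. It also bounds the entries of $\Gamma'\mathbf 1/\sqrt K$ and $\Gamma'^2\mathbf 1/\sqrt K$ by $C\mu$. For (ii), take a union bound over $J$, the support of $T$, and a $\frac12$-net of unit matrices on that support. There are at most $e^{CK\log^2K}$ choices, so $x=C\log d$ suffices.

The column norms of $V'$ are within $\mu$ of one, so $\|\Gamma-\Gamma'\|_{\rm op}\le C\mu$ and $\|\Gamma-\Gamma'\|_F\le C\log d$. Finally, $B=\Gamma-\xi\xi^\top$ with $\|\xi\|_2\le C$ and $\|\xi\|_\infty,\|\Gamma\xi\|_\infty\le C\mu$. Both replacements stay within the stated errors. □

We work on this event and note two consequences.

Call a column $x$ *centered* if at least $K/3$ of its entries are nonnegative and at least $K/3$ are nonpositive. If $\bar x$ is its mean, then $K\bar x^2\le3\|x-\bar x\mathbf 1\|_2^2$. Also $x^\top Bx=\min_\alpha(x+\alpha\mathbf 1)^\top\Gamma(x+\alpha\mathbf 1)\ge c\|x-\bar x\mathbf 1\|_2^2$. Hence, for any matrix $\Delta$,

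$$\sum_{k:\ \Delta e_k\text{ centered}}\|\Delta e_k\|_2^2\le C\|\Delta\|_*^2.\tag{4}$$

With our normalization, every column of $S$ minus a diagonal matrix is centered.

Next, let $Z$ be the off-diagonal part of $\Delta$, and expand $(B\Delta\Gamma)_{jk}$. Apart from the term $B_{jj}\Delta_{jk}\Gamma_{kk}$, the entries of $Z$ contribute at most $C\mu\|Z\|_1$, and the diagonal contributes at most $C(\mu+\mu^2\sqrt K)\|\Delta\|_F$. Thus

$$|Y(\Delta)_{jk}-B_{jj}\Gamma_{kk}\Delta_{jk}|\le Cd^{-1/3}\big(\|\Delta\|_F+\|Z\|_1\big).\tag{5}$$

## C Forces, Sign Reversal, and Drift

### C.1 Proof of Lemma 1

Fix $k$ and write $\pi=\pi^{(k)}$ and $s=Se_k$. The softmax Jacobian is $\sum_{i<j}\pi_i\pi_j(e_i-e_j)(e_i-e_j)^\top$. Therefore

$$He_k=\tilde h-\sum_{j\ne k}\omega_j(e_k-e_j),$$

where

$$\omega_j=p_k\mathbb E[\pi_k\pi_j(1-\pi_k+\pi_j)]\ge0,\qquad\tilde h=p_k\sum_{i<j;\ i,j\ne k}\mathbb E[\pi_i\pi_j(\pi_i-\pi_j)](e_i-e_j).$$

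Since $\sum_j\omega_j=A_k$, we have $\|\tilde h\|_1=O(\|H\|_F)$.

Sort the scores $s_j$ with $j\ne k$. Each gap between consecutive scores defines an upper set $U$, and

$$\tilde h(U):=\sum_{i\in U}\tilde h_i=p_k\sum_{i\in U,\ j\notin U\cup\{k\}}\mathbb E[\pi_i\pi_j(\pi_i-\pi_j)].\tag{6}$$

If the gap is at least $\log(2N)$, then $\pi_i\ge2\pi_j$ whenever class $i$ is present. Every integrand in (6) is then nonnegative.

(a) Summation by parts writes $\langle\tilde h,s\rangle$ as the sum of the gaps times the corresponding $\tilde h(U)$. Only gaps below $\log(2N)$ can contribute negatively, so $-\langle\tilde h,s\rangle\le O(\|H\|_F)$.

The rest of $-\langle He_k,s-me_k\rangle$ is $\sum_j\omega_j(s_k-s_j-m)$. When class $k$ is present, $\pi_j\le Ne^{s_j-s_k}$, so $\pi_j(s_k-s_j-m)\le Ne^{-m}$. Each integrand is therefore at most

$$2Ne^{-m}\pi_k(1-\pi_k)\le N\big(e^{-2m}+\pi_k(1-\pi_k)^2\big).$$

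Apply (2) and sum over $k$.

(b) Some gap of size at least $\log(2N)$ separates $j$ from $j(k)$. In (6), keep only this pair and the prompts with one token of class $j$ and $N-1$ tokens of class $j(k)$. These prompts have probability $\Omega(w_j)$, and on them the integrand is $\Omega(e^{-|S_{jk}|})$.

(c) In (2), keep only the prompts with one token of class $k$ and $N-1$ tokens of class $j(k)$.

(d) Only prompts containing $j$ contribute to $H_{jk}$, and they have probability at most $Nw_j$. A prompt contributes to $A_k$ only if it contains $k$ and some $j\ne k$. In that case $\pi_k\le Ne^{s_k-s_j}$. □

### C.2 Proof of Proposition 1

Since $\beta_0=\beta'_0=1$, we have $R^\pm_{00}=\pm r_V$. Multiplying out gives

$$Y(R^+)=(B-B_{00}\beta\beta^\top)(\Gamma-\Gamma_{00}\beta'\beta'^\top),\qquad Y(R^-)=B\Gamma-(1+r_V)B_{00}\Gamma_{00}\beta\beta'^\top.$$

The first matrix vanishes on row $0$ and column $0$, and the second vanishes at $(0,0)$. These are the optimality conditions of the two least-squares problems. □

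For random prototypes, Lemma 2(i) gives $1+r_V=\kappa+o(1)$. It also shows that the remaining entries of $Y(R^\pm)$ are within $C\mu$ of those of $B\Gamma$.

We will need the distance between the two matrices. With $\tilde\beta=\beta-(1+r_V)e_0$ and $\tilde\beta'=\beta'-(1+r_V)e_0$, we have $R^--R^+=e_0\tilde\beta^\top+\tilde\beta'e_0^\top$. The two terms are orthogonal because $e_0^\top B\tilde\beta'=0$. The first has squared norm

$$B_{00}\big(\beta^\top\Gamma\beta-(1+r_V)^2\Gamma_{00}\big)=y\kappa^4+o(1),$$

and the second is computed in the same way. Hence

$$\tfrac12\|R^+-R^-\|_*=\kappa\rho+o(1),\qquad\rho:=\sqrt{r(1+r)/2}.\tag{7}$$

### C.3 Path Length

**Lemma 3.** *If $\|S_s\|_*\le\varrho$ for $t_0\le s\le t$, then $\sum_{t_0\le s<t}\|H_s\|_F=O(\varrho)$, uniformly in $p$ and $w$.*

*Proof.* The real exponential field is o-minimal (Wilkie, 1996). We use two standard consequences (van den Dries, 1998, Chapters 3, 6, 7). A definable family of nonempty sets has a definable selection. In a definable family of curves, each curve splits into a uniformly bounded number of pieces on which it is $C^1$ with monotone coordinates.

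Take gradients in the metric $\|\cdot\|_*$. For each value $\ell$ of $\mathcal L$ on the closed ball of radius $\varrho$, let $\varphi(\ell)$ be the minimum of $\|\nabla\mathcal L\|_*$ on that level set within the ball. The loss is definable jointly in $(S,p,w)$, so we can select a minimizer $\gamma(\ell)$ definably in $(\ell,\varrho,p,w)$. Piecewise monotonicity gives $\int\|\gamma'\|_*\,d\ell=O(\varrho)$. Differentiating $\mathcal L(\gamma(\ell))=\ell$ gives $1\le\varphi\|\gamma'\|_*$. Hence $\int d\ell/\varphi(\ell)=O(\varrho)$.

By smoothness, step $s$ lowers the loss by at least $\frac\eta2\|\nabla\mathcal L(S_s)\|_*^2$, and the gradient norm along this step is at most $2\|\nabla\mathcal L(S_s)\|_*$. Therefore

$$\int_{\mathcal L(S_{s+1})}^{\mathcal L(S_s)}\frac{d\ell}{\varphi(\ell)}\ge\frac\eta4\|\nabla\mathcal L(S_s)\|_*\ge\frac\eta4\lambda_{\min}(G)\|H_s\|_F.$$

Sum over $s$. □

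### C.4 The Drift Inequality

Call a step $s$ *calm* if $\|H_s\|_F\le u_s/s$. Put $U_{jk}=u_s-(\mathbf 1\{j=0\}+\mathbf 1\{k=0\})\Lambda$. By Lemma 1(b,c), every calm step satisfies

$$\begin{aligned}&|S_{jk}|=O(1)\quad\text{or}\quad|S_{jk}|\ge U_{jk}-O(\log u_s)\qquad(j\ne k),\\&S_{kk}\ge U_{kk}/2-O(\log u_s)\quad\text{or}\quad S_{kk}\le-U_{kk}+O(\log u_s).\end{aligned}\tag{8}$$

**Lemma 4.** *Let $t_0\ge3$ and $\|S_{t_0}\|_*=O(u_{t_0})$. For $t\ge t_0$,*

$$\sum_{t_0\le s<t}\|H_s\|_F=O(u_t),\qquad\|S_t-m_tI\|_*^2\le\|S_{t_0}-m_tI\|_*^2+O(u_t).\tag{9}$$

*For a fixed matrix $R$, put $\Delta_t=S_t-m_tR$ and $\Phi_t=\|\Delta_t\|_*$. Then, with both sums over $t_0\le s<t$,*

$$\Phi_t^2\le\Phi_{t_0}^2+O(u_t)+\eta\sum_su_s\langle H_s,R-I\rangle_F-\sum_{s\text{ calm}}\frac{\langle R,\Delta_s\rangle_*}s.\tag{10}$$

*Proof.* Descent gives $\sum_s\|\eta GH_sG\|_*^2=O(1)$. Fix $t$ and let $\varrho=\max_{t_0\le s\le t}\|S_s\|_*$. Expand $\|S_{s+1}-m_tI\|_*^2$, apply Lemma 1(a) with $e^{-2m_t}=1/t$, and sum using Lemma 3. For every $s\in[t_0,t]$ this gives

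$$\|S_s-m_tI\|_*^2\le\|S_{t_0}-m_tI\|_*^2+O(1+\varrho).$$

Thus $\varrho=O(u_t)$, which proves (9).

Next, up to terms with bounded sum,

$$\Phi_{s+1}^2-\Phi_s^2=-2\eta\langle H_s,S_s-m_sI\rangle_F+\eta u_s\langle H_s,R-I\rangle_F-\langle R,\Delta_s\rangle_*/s.$$

The first term on the right is at most $O(\|H_s\|_F+1/s)$ by Lemma 1(a). At a step that is not calm, the last term is $O(u_s/s)=O(\|H_s\|_F)$. Summing with (9) proves (10). □

## D Proof of Theorem 1

### D.1 Below the Threshold

**Lemma 5.** *Let $\Delta=\operatorname{diag}(z)+Z$ have centered columns, where $Z$ has zero diagonal. Suppose that each $z_k$ lies in $(-\infty,-3]\cup[0,\infty)$, that each nonzero entry of $Z$ has absolute value at least $2$, and that $\Phi:=\|\Delta\|_*\le2\|I\|_*$. Then, uniformly in $\Delta$,*

$$-\langle I,\Delta\rangle_*\le(\kappa/3+o(1))\,\Phi^2.$$

*Proof.* Let $J=\{k:z_k\le-3\}$ and $\sigma=\sum_{k\in J}|z_k|\ge3|J|$. By (4), both $\sigma$ and $\|Z\|_1$ are at most $C\Phi^2\le CK$. So $\Delta$ has at most $K\log K$ nonzero entries. Lemma 2(i) gives

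$$-\langle I,\Delta\rangle_*\le\kappa^3\sigma+o(\Phi^2).\tag{11}$$

We may assume $J\ne\emptyset$. We claim that some diagonal $D$ satisfies

$$\|D\|_*^2\le(\kappa^2+o(1))|J|,\qquad\langle D,\Delta\rangle_*=-\kappa^2\sigma+o(\Phi^2).\tag{12}$$

If $|J|<\log^3d$, take $D=I_J$ and apply (5) to $D$ and to $\Delta$, noting that $\Phi\ge c$.

Otherwise take $D=I_J-\chi I$ with $\chi=b|J|/(a+bK)\le|J|/K$. Then $aD+b\operatorname{tr}(D)I=aI_J$ and $\|D\|_F\le2\sqrt{|J|}$. Apply Lemma 2(ii) with $T=D$ and with $T=\Delta$. The errors are $C\sqrt{|J|}\log d=o(|J|)$ and $C\Phi\log d=o(\Phi^2)$, since $\Phi^2\ge c|J|$. This proves (12).

Cauchy–Schwarz now gives $\kappa^2\sigma\le\kappa\sqrt{\sigma/3}\,\Phi+o(\Phi^2)$. Hence $\kappa^2\sigma\le(\frac13+o(1))\Phi^2$. Substitute this in (11). □

*Proof of Theorem 1(a).* Here $\kappa<3$, so we may fix $\gamma\in(\kappa/3,1)$. Take $R=I$, $t_0=3$, and $\Lambda=0$.

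Consider a large calm step $s$. By (8) and (9), the matrix $\Delta_s/m_s$ is within $O(\log u_s/u_s)$ of one covered by Lemma 5. To obtain it, set the bounded off-diagonal entries to zero and round the other entries to the permitted ranges, which keeps the columns centered. Thus $-\langle I,\Delta_s\rangle_*\le\gamma\Phi_s^2/m_s+O(\log u_s)$, and (10) gives

$$\Phi_t^2\le O(u_t\log u_t)+2\gamma\sum_{3\le s<t}\frac{\Phi_s^2}{s\,u_s}.$$

The number $\ell=\limsup\Phi_t^2/u_t^2$ is finite by (9). Since $\sum_{s<t}u_s/s\sim u_t^2/2$, we get $\ell\le\gamma\ell$. So $\ell=0$. □

### D.2 Above the Threshold

**Lemma 6 (Trapping).** *Fix $\zeta>0$ and a set $J$, with $0\in J$ if $\delta<1$. Let $R$ be diagonal. Suppose that $R_{kk}=1$ and $Y(R)_{kk}\ge0$ for $k\notin J$, and that $R_{kk}\le-2-\zeta$ and $Y(R)_{kk}=0$ for $k\in J$. There are $\varepsilon_0=\varepsilon_0(y,\zeta)>0$ and $t_*$ independent of $\delta$ with the following property. If $t_0\ge\max\{t_*,\delta^{-2}\}$ and $\Phi_{t_0}\le\varepsilon_0u_{t_0}/2$, then $S_t/\log t\to R/2$.*

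*Proof.* Suppose $\Phi_s\le\varepsilon_0u_s$ for $t_0\le s<t$. By (4), all entries of $\Delta_s$ are at most $C\varepsilon_0u_s$ in absolute value. Choose $\varepsilon_0$ so that $C\varepsilon_0\le\min\{\zeta,1\}/8$.

For $k\in J$, Lemma 1(d) gives $A_k=O(s^{-1-\zeta/4})$. Since $\langle H,R-I\rangle_F=\sum_{k\in J}(1-R_{kk})A_k$, the first sum in (10) is $O(1)$.

At a calm step, $U_{jk}\ge u_s/2$ for $j\ne k$. For large $t_*$, (8) therefore forces all off-diagonal entries to be $O(1)$. It also forces $S_{kk}\ge m_s-O(\log u_s)$ for $k\notin J$. Hence $-\langle R,\Delta_s\rangle_*\le O(\log u_s)$, and

$$\Phi_t^2\le\Phi_{t_0}^2+O(u_t\log u_t).$$

For large $t_*$ this is at most $\varepsilon_0^2u_t^2$. The induction closes, and the same bound gives $\Phi_t/u_t\to0$. □

*Proof of Theorem 1(b).* Put

$$\chi=\frac{b(K-|J|)}{a+b|J|}=\frac x{1-x}+o(1),\qquad R^0=I-(1+\chi)I_J.$$

Then $b\operatorname{tr}R^0=a\chi$. By Lemma 2(iii), $Y(R^0)_{kk}$ is within $C\mu$ of $0$ on $J$ and of $a(1+\chi)$ outside $J$.

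Let $E$ be the $*$-orthogonal projection of $R^0$ onto the diagonal matrices supported on $J$. Then $\|E\|_*^2=\langle R^0,E\rangle_*\le C\mu\sqrt K\|E\|_F$, so $\|E\|_F\le C\log d$ by (4). On $J$ we have $Y(E)_{kk}=Y(R^0)_{kk}$. Thus (5) shows that $E_{kk}$ and $Y(E)_{kk}$ are $o(1)$ for every $k$.

Since $x/(1-x)>2$, the matrix $R=R^0-E$ satisfies Lemma 6 with $\delta=1$. The iteration is autonomous, so we may give the initial point the time label $t_0=\lceil t_*\rceil$. The condition $\Phi_{t_0}<\varepsilon_0u_{t_0}/2$ defines a nonempty open set of matrices $Q$. □

## E Proof of Theorem 2

### E.1 The Frequent Classes Are Learned from Zero

**Lemma 7.** *Train on the classes $1,\dots,n$ alone, from zero, with uniform queries and exactly equal counts. With high probability, for every $\eta$ in (1), the loss at $T=\lfloor n^{2.06}/(8\eta)\rfloor$ is at most $Cn^{-1.06}\log n$.*

*Proof.* In this proof $G$ is the Gram matrix of these $n$ classes. For independent standard normals $g,g'$, polar coordinates give

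$$\mathbb E(gg')_+=\frac1\pi,\qquad\mathbb E(2gg'-g'^2)_+=\frac{2-\arctan2}\pi<\frac1\pi.$$

Condition on $v_j,v_k$ and apply Bernstein's inequality over the other prototypes. Since $y<1$ and $\max_{j\ne k}|G_{jk}|=o(1)$, a union bound gives, for all $j\ne k$,

$$\sum_l(G_{jl}G_{lk})_+\le\frac1\pi,\qquad\sum_l(2G_{jl}G_{lk}-G_{lk}^2)_+\le\frac1\pi.\tag{13}$$

In the same way, $\|G\mathbf 1\|_\infty\le\log n$.

Write $S_t=GWG$ with $W=-\eta\sum_{s<t}H_s$. The numbers $\lambda_k=W_{kk}$ are nonnegative and nondecreasing. Define $E$ by

$$W=\frac{nI-\mathbf 1\mathbf 1^\top}{n-1}\operatorname{diag}(\lambda)+E.$$

We show by induction for $t\le T$ that

$$\max_k\lambda_k\le1.53\log n,\qquad\|E\|_F\le n^{-0.005}.\tag{14}$$

*The scores.* Under (14), $\|S\|_{\rm op}\le C\log n$ and $S=G\operatorname{diag}(\lambda)G+o(1)$ entrywise, with no column shifts. Since $1.53/\pi<0.488$, (13) gives, for $j\ne k$,

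$$S_{kk}\ge\lambda_k-o(1),\qquad S_{jk}\le0.488\log n,\qquad2S_{jk}-S_{kk}\le0.488\log n.$$

Fix $k$. At most $C\log^2n$ entries of column $k$ exceed one in absolute value. Hence $M=\sum_{j\ne k}e^{S_{jk}}$ is within $C\sqrt n\log n$ of $n$. Put $q_j=e^{S_{jk}}/M$ and $\bar q_j=1/(n-1)$ for $j\ne k$, and let $\alpha_k=\pi^{(k)}_k$. Then

$$\|q-\bar q\|_2\le Cn^{-0.512}\log n,\qquad1/\alpha_k=1+Me^{-S_{kk}}\le2n.$$

*The increments.* Direct differentiation gives

$$A_k=\frac{\alpha_k(1-\alpha_k)^2(1+\|q\|_2^2)}n,\qquad\frac{H_{jk}}{A_k}=q_j+\frac{q_j(q_j-\|q\|_2^2)}{\alpha_k(1+\|q\|_2^2)}.$$

If $S_{jk}\le1$, the last fraction is at most $C(|q_j-\bar q_j|+\|q-\bar q\|_2^2)$ in absolute value. For each of the other $C\log^2n$ entries, it is at most $q_j^2+e^{2S_{jk}-S_{kk}}/M+Cq_j\le Cn^{-0.512}$. So one step changes column $k$ of $E$ by at most $\eta A_kn^{-0.51}$ in norm. Consequently $\|E\|_F\le n^{-0.01}\max_k\lambda_k$ at the next step.

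Moreover $\eta A_k\le\min\{1/n,\,3\eta ne^{-2\lambda_k}\}$, so $e^{2\lambda_k}$ grows by at most $7\eta n$ per step. It therefore stays below $n^{3.06}$ up to time $T$. This closes the induction.

*The loss.* While $\alpha_k\le\frac12$, we have $A_k\ge1/(8n^2)$. By (14), each $\alpha_k$ must exceed $\frac12$ before time $T/2$. It stays above $\frac13$ afterwards, because $(G\operatorname{diag}(\lambda)G)_{kk}$ is nondecreasing and $M=(1+o(1))n$. By (2), $\sum_kA_k\ge\frac23\mathcal L$ on $[T/2,T]$. Since the loss is nonincreasing, $c\eta T\mathcal L(S_T)\le\sum_k\lambda_k\le1.53\,n\log n$. □

Now return to (3). As $\delta\to0$ and then $N\to\infty$, the loss and its gradient converge locally uniformly to those of Lemma 7, with the gradient padded by a zero row and column. The first $T$ iterates converge as well. For large $N$ and small $\delta$ we therefore have $\mathcal L(S_t)<1/(32n)$ for all $t\ge T$.

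Suppose $S_{kk}<-\log N$ for some $k\ge1$. Then $\pi^{(k)}_k\le\frac12$ whenever class $j(k)$ is present, which has probability at least $\frac12$ for large $N$. This would give $\mathcal L\ge1/(32n)$. So $S_{kk}\ge-\log N$ for $t\ge T$, and (8) yields

$$S_{kk}\ge m_s-O(\log u_s)\qquad\text{for all }k\ge1\text{ at every calm step }s.\tag{15}$$

### E.2 Before Time $1/\delta$

Apply (10) with $R=R^+$, $t_0=3$, and $t\le t_1:=\lceil1/\delta\rceil$. The matrix $R^+-I$ is supported on row and column $0$, where $H=O(\delta)$. So the first sum in (10) is $O(u_t)$.

The matrix $Y(R^+)$ is supported on the frequent block. Its diagonal there is positive, and its other entries are at most $C\mu$ in absolute value. At a large calm step, each off-diagonal score in this block is $O(1)$ or has absolute value at least $u_s/2$. By (4), their absolute values sum to at most $O(1)+C\Phi_s^2/u_s$. With (15) we obtain

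$$\Phi_t^2\le O(u_t\log u_t)+C\mu\sum_{3\le s<t}\frac{\Phi_s^2}{s\,u_s}.$$

Since $C\mu<\frac12$, taking the maximum of $\Phi_t^2/(u_t\log u_t)$ over $t\le t_1$ gives

$$\|S_t-m_tR^+\|_*=O\big(\sqrt{u_t\log u_t}\big).\tag{16}$$

As $R^+_{00}=r+o(1)$ and $|R^+_{j0}|\le C\mu$ for $j\ge1$, this proves part (a).

### E.3 After Time $1/\delta$

From here on $R=R^-$. Fix $\bar\tau>1$ independently of $d$, and consider $t_1\le t\le\delta^{-\bar\tau}$. Constants $C$ may depend on $\bar\tau$. The symbol $o(1)$ now denotes a quantity that is small once $d$ is large and $\delta$ is then taken small.

Define

$$\lambda_t=\eta\sum_{s<t}A_0(S_s)=Y(S_t)_{00}=Y(\Delta_t)_{00}.$$

This is nonnegative, nondecreasing, and at most $C\Phi_t$. Apply (10) from time $t_1$. Its first sum is at most $(1+r_V)u_t\lambda_t$. By (7) and (16), $\Phi_{t_1}=(\kappa\rho+o(1))\Lambda$.

Let $Z_s$ be the off-diagonal part of $S_s$. At a calm step, (15) and $Y(R^-)_{00}=0$ give

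$$-\langle R^-,\Delta_s\rangle_*\le O(\log\Lambda)+C\mu\|Z_s\|_1.$$

Use Cauchy–Schwarz on row and column $0$, and (8) elsewhere. This gives $\|Z_s\|_1\le O(1)+C(\sqrt d\,\Phi_s+\Phi_s^2/\Lambda)$. Once $u_s\ge(1+d^{-1/4})\Lambda$, we can use (8) on every entry, which gives $\|Z_s\|_1\le O(1)+Cd^{1/4}\Phi_s^2/\Lambda$.

Put $\Psi_t=\max_{t_1\le s\le t}\Phi_s/\Lambda$. Summing over the two ranges of $s$ yields

$$\Psi_t^2\le\kappa^2\rho^2+C\lambda_t/\Lambda+C\mu d^{1/4}(\Psi_t+\Psi_t^2)+o(1).$$

Since $\mu d^{1/4}\to0$ and $\lambda_t\le C\Psi_t\Lambda$,

$$\Phi_t\le C\Lambda\ \text{ always},\qquad\Phi_t\le(\kappa\rho+o(1))\Lambda\ \text{ if }\lambda_t\le1.\tag{17}$$

Suppose now that $\|H_s\|_F\le\delta^{1+\nu}$ for a fixed $\nu>0$. By Lemma 1(b), each off-diagonal score is $O(1)$ or has absolute value at least $\nu\Lambda/2$. Then (4) and (17) give $\|Z_s\|_1\le C\Lambda$. Apply (5), together with $|Y(\Delta_s)_{j0}|\le\sqrt{B_{jj}\Gamma_{00}}\,\Phi_s$. We obtain

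$$S_{00}=-rm_s+\lambda_s/\kappa^2+o(\Lambda),\qquad|S_{j0}|\le\Phi_s/\kappa+o(\Lambda)\quad(j\ge1).\tag{18}$$

### E.4 The Rare Class Receives Almost No Correction

**Lemma 8.** *Fix $1<\tau'<\theta$, with $\tau'<2$ if $1/2\le y<4/7$. For large $d$ and small $\delta$, we have $\lambda_t\le1$ for all $t\le\delta^{-\tau'}$.*

*Proof.* Define $F(\tau,x)=2+(r\tau/2-x)_+$. We first check that, on $[1,\tau']\times[0,\rho]$,

$$F(\tau,0)>\tau,\qquad F(\tau,x)>\min\{\tau,1+x\}.\tag{19}$$

The first inequality is $\tau<\theta$. Suppose the second fails. Then $\tau\ge2$ and $\rho\ge x\ge1$. This forces $y\ge1/2$, so $y\ge4/7$ by hypothesis, that is, $r\ge4/3$. We also have

$$x\ge2+(r/2-1)\tau,\qquad2x\ge1+r\tau/2.$$

If $r\ge2$, the first of these gives $x\ge r>\rho$. If $r<2$, add $r$ times the first to $2-r$ times the second to get $x\ge(2+r)/(4-r)$. This also exceeds $\rho$, because

$$2(2+r)^2-(4-r)^2r(1+r)=(r-1)(6r^2-r^3-8)>0\quad\text{on }[4/3,2].$$

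Both cases contradict $x\le\rho$, which proves (19).

By compactness, there is $\nu\in(0,\frac14)$ such that each point of $[1,\tau']\times[0,\rho+\nu]$ satisfies

$$F\ge\tau+3\nu,\qquad\text{or else}\qquad x\ge\nu\ \text{ and }\ F\ge1+x+3\nu.\tag{20}$$

Consider a step $s\in[t_1,\delta^{-\tau'}]$ with $\lambda_s\le1$. We claim that

$$A_0(S_s)\le\delta^\nu\big(\|H_s\|_F+1/s\big).\tag{21}$$

If $\|H_s\|_F>\delta^{3/2}$, this follows from $A_0=O(\delta^2)$. Otherwise (18) applies. Put $\tau=u_s/\Lambda$ and $x=-\min_{j\ge1}S_{j0}/\Lambda$. Then $0\le x\le\rho+\nu$ by (17) and (18), and Lemma 1(d) gives $A_0\le\delta^{F(\tau,x)-\nu}$.

In the first case of (20), this is at most $\delta^{2\nu}/s$. In the second case, Lemma 1(b) gives $\|H_s\|_F=\Omega(\delta^{1+x})$, so $A_0\le\delta^\nu\|H_s\|_F$. This proves (21).

Since $\lambda_{t_1}=O(\delta)$, summing (21) with (9) gives $\lambda_t=O(\delta+\delta^\nu\Lambda)$ whenever all earlier values are at most one. For small $\delta$ this is below one, and induction completes the proof. □

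### E.5 Parts (b), (c), and (d)

Fix $\tau>1$. By (9), all but an $O(1/\Lambda)$ fraction of the steps in $[\delta^{-\tau},2\delta^{-\tau}]$ satisfy $\|H_t\|_F\le\Lambda^2\delta^\tau$. At these steps (18) holds.

For (b), apply Lemma 8 with $\tau'$ slightly above $\tau$. Then (18) reads $g_t=-rm_t+o(\Lambda)$.

For (c), Lemma 1(c) shows that at the same steps

$$g_t\le-(\tau-2)\Lambda+O(\log\Lambda)\qquad\text{or}\qquad g_t\ge\tfrac12(\tau-2)\Lambda-O(\log\Lambda).$$

Since $\lambda_t\ge0$, (18) gives $g_t\ge-(r\tau/2+o(1))\Lambda$. The condition $\tau>\theta$ means $r\tau/2<\tau-2$, so the second alternative holds.

For (d), we have $r>2$ and $\theta=\infty$. The matrix $R^-$ satisfies Lemma 6 with $J=\{0\}$ and $\zeta=(r-2)/2$. The resulting $\varepsilon_0$ does not depend on $d$, so we can fix $\tau_0\ge2$ with $\kappa\rho+1\le\varepsilon_0\tau_0/2$. Apply Lemma 8 with $\tau'=\tau_0+1$. By (17), $\Phi_{t_0}\le\varepsilon_0u_{t_0}/2$ at $t_0=\lceil\delta^{-\tau_0}\rceil$. For small $\delta$, Lemma 6 gives $S_t/\log t\to R^-/2$. □
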